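# On locally uniformly linearizable M-functionals: a proof by secants

Claude

*Autonomous unpublished manuscript*

## 1 Contents

Section 2 describes the theorem of Davies [4] which is to be proved, the earlier arguments, and the idea which replaces them. The definitions are collected in Section 3, and Section 4 contains the complete proof. Section 5 applies the same method to the weighted mean of [4], with an additional tail condition on the weights and a restricted non-degeneracy statement. The examples of Section 6 show that neither restriction can simply be dropped.

## 2 Introduction

The M-functional $M(P)=(t,s)^\top$ of location and scale is defined by

$$\int\psi\Big(\frac{u-t}{s}\Big)\,dP(u)=0,\qquad \int\chi\Big(\frac{u-t}{s}\Big)\,dP(u)=0,\qquad s>0. \tag{1}$$

The central result of Davies [4] is his Theorem 4.3. Under the conditions M1–M5 recalled in Section 4.1, $M$ is locally uniformly linearizable, with a quadratic remainder, at every distribution whose largest atom is less than $1/2$. His weighted mean is built on this result. All references to [4] are to the version dated 16 April 1998.

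The proof in [4] has five stages:

**E1** Existence and uniqueness for (1), quoted from Scholz [8] (see Huber [6], Section 6.4)

**E2** A bound for the breakdown point, adapted from Huber [6]

**E3** Continuity of $M$, quoted from Clarke [3]

**E4** A uniform bound for the inverse Jacobian, obtained from Helly's theorem

**E5** A Taylor expansion whose quadratic term is absorbed by means of E3

Bednarski, Clarke and Kolkiewicz [2] give related results on locally uniform differentiability. Dudley, Sidenko and Wang [5] treat a different class, the $t$-functionals, by an implicit function theorem.

A Jacobian gives only infinitesimal information. A proof based on it needs a further argument for global uniqueness, and it must bring two solutions close together before it can compare them. We avoid both tasks by replacing the derivatives in the Jacobian by divided differences. The resulting secant matrix gives the difference of two solutions exactly. The point of this note is that *every secant matrix is nonsingular, however far apart the two parameter values are*. The reason is that the slope of a chord of a strictly convex function increases with both endpoints.

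Uniqueness, Lipschitz continuity and the quadratic remainder then all come from one identity. Of E1–E5 there remain only existence and a crude bound on $M$, and a single application of Fatou's lemma serves for both. No continuity theorem, implicit function theorem, fixed point theorem or selection theorem for measures is used. We obtain the whole of Theorem 4.3 of [4], under slightly weaker tail conditions and with a specified range of radii for the neighbourhoods.

Several ingredients are old. Writing the determinant of the *Jacobian* as a covariance, and finding a solution along the zero curve of the location equation, belong to the argument of Scholz and Huber. The coordinates $(1/s,-t/s)$ are familiar from likelihood theory (Pratt [7]). Exact slope identities are a standard device associated with Carathéodory (see Arora, Browne and Daners [1]). We know of no earlier extension of the covariance argument to the secant matrices of (1).

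## 3 Local uniform linearity

### 3.1 Notation and definition

We write $\Delta(P)$ for the largest atom of $P$ and put $W=\{P:\Delta(P)<1/2\}$. The Kuiper metric is

$$d(P,Q)=\sup\{|P(U)-Q(U)|:U\text{ an interval}\},$$

and $B(P,\delta)$ is the closed ball of radius $\delta$. Since $\Delta(Q)\le\Delta(P)+d(P,Q)$, this ball lies in $W$ if $\delta<1/2-\Delta(P)$. The unit mass at $x$ is denoted by $\delta_x$.

Following [4], a functional $T$ on $W$ is *locally uniformly linearizable* if there are functions $I(u,T,Q)$ and an increasing function $\tau$ with $\tau(u)=o(u)$ at $0$ for which the following holds. For each $P\in W$ there are $\delta>0$ and $c<\infty$ such that, for all $Q,Q_0,Q_1\in B(P,\delta)$:

**L1.1** $I(\cdot,T,P)$ has bounded variation

**L1.2** $\sup_u\|I(u,T,Q)-I(u,T,P)\|\le c\,d(Q,P)$

**L1.3** $\int I(u,T,P)\,dP(u)=0$

**L1.4** $\int I_j(u,T,P)^2\,dP(u)>0$ for every component $j$

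**L2** $\|T(Q_1)-T(Q_0)-\int I(u,T,Q_0)\,dQ_1(u)\|\le c\,\tau(d(Q_0,Q_1))$

The local breakdown point $\epsilon^*(M,P)$ is the supremum of the radii $\epsilon$ for which $M=(M_L,M_S)^\top$ is well defined on $B(P,\epsilon)$ and $|M_L|+|\log M_S|$ is bounded there.

### 3.2 An inequality

If $h$ is continuous with finite variation $\|h\|_v$, integration by parts gives

$$\Big|\int h\,d(Q_1-Q_0)\Big|\le\|h\|_v\,d(Q_0,Q_1). \tag{2}$$

The variation is unchanged if $h$ is composed with an increasing affine map.

## 4 M-functionals

### 4.1 The conditions

We keep the labels of [4].

**M1** $\psi$ is odd and strictly increasing, and $\psi(\infty)=1$.

**M3** $\chi$ is even and strictly increasing on $[0,\infty)$, with $\chi(0)=-1$ and $\chi(\infty)=1$.

**M5** $\psi'>0$, and $\rho=\chi'/\psi'$ is strictly increasing.

The positivity of $\psi'$ is implicit in [4], where the quotient is formed. The conditions M2 and M4 require that $f=\psi$ and $f=\chi$ be $C^2$, with $(1+u^2)(|f'|+|f''|)$ bounded and integrable. They imply the following, which is all we need.

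**S** $f$ is $C^2$, $f'$ and $(1+|u|)f''$ are integrable, and $(1+u^2)f''$ is bounded.

Throughout the rest of the paper $\psi$ and $\chi$ satisfy M1, M3, M5 and S, and $\Psi=(\psi,\chi)^\top$.

### 4.2 The secant matrix

Let $H=\mathbb R\times(0,\infty)$. For $\theta_i=(t_i,s_i)^\top\in H$, $i=0,1$, we set

$$y_i=y_i(u)=\frac{u-t_i}{s_i},\qquad y_r=(1-r)y_0+ry_1,\qquad f[y_0,y_1]=\int_0^1f'(y_r)\,dr.$$

Thus $f[y_0,y_1]$ is the divided difference of $f$. For $f$ satisfying S, define a number and a row vector by

$$F_f(\theta_0,Q)=\int f(y_0)\,dQ,\qquad A_f(\theta_0,\theta_1,Q)=\frac1{s_1}\int f[y_0,y_1]\,(1,\;y_0)\,dQ.$$

The integrands are bounded, as the proof of Lemma 4.1 shows. Since $s_1(y_0-y_1)=(t_1-t_0)+(s_1-s_0)y_0$, we have the exact identity

$$F_f(\theta_0,Q)-F_f(\theta_1,Q)=A_f(\theta_0,\theta_1,Q)\,(\theta_1-\theta_0). \tag{3}$$

We omit the subscript when $f=\Psi$. Then (1) reads $F(\theta,P)=0$, and $A$ is the $2\times2$ *secant matrix*.

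**Lemma 4.1** *Let $f$ satisfy S and let $K\subset H$ be compact. Then $F_f$ and $A_f$ are bounded and jointly Lipschitz in their arguments, for $\theta_0,\theta_1\in K$ and arbitrary distributions $Q$.*

PROOF: We may take $K$ to be a rectangle. By S the functions $f$, $f'$ and $uf'$ have integrable derivatives, so they are bounded and of bounded variation. Uniformly in $\theta_0,\theta_1\in K$ and $r\in[0,1]$, we have $y_0=\alpha y_r+\beta$ with bounded $\alpha$ and $\beta$. Hence the integrands

$$f(y_0)\qquad\text{and}\qquad s_1^{-1}f'(y_r)\,(1,\;y_0)$$

are uniformly bounded and have uniformly bounded variation in $u$. By (2) this gives the Lipschitz bound in $Q$.

The partial derivatives of $y_0$ and $y_r$ with respect to the parameters are $O(1+|y_r|)$. Those of the two integrands are therefore

$$O\big((1+|y_r|)|f'(y_r)|+(1+y_r^2)|f''(y_r)|\big)=O(1),$$

where $r=0$ for the first integrand. This gives the Lipschitz bound in $\theta_0$ and $\theta_1$. $\square$

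The next lemma is the main step.

**Lemma 4.2** *There is a continuous, strictly positive function $\kappa$ on $H\times H\times\{(u,v):u<v\}$ such that, for every $Q$,*

$$\det A(\theta_0,\theta_1,Q)=\iint_{u<v}\kappa(\theta_0,\theta_1,u,v)\,dQ(u)\,dQ(v). \tag{4}$$

*In particular $A(\theta_0,\theta_1,Q)$ is nonsingular unless $Q$ is a point mass.*

PROOF: Put $p(u)=\psi[y_0,y_1]>0$ and $R(u)=\chi[y_0,y_1]/\psi[y_0,y_1]$. The function $g=\rho\circ\psi^{-1}$ is strictly increasing by M5. Substituting $z=\psi(x)$ in $\int_{y_0}^{y_1}\rho(x)\psi'(x)\,dx$ gives

$$R(u)=\int_0^1g\big((1-r)\psi(y_0)+r\psi(y_1)\big)\,dr,$$

and this also holds when $y_0=y_1$. Both $y_0$ and $y_1$ increase strictly with $u$, and hence so does $R$. Now

$$s_1^2\det A=\int p\,dQ\int pRy_0\,dQ-\int py_0\,dQ\int pR\,dQ.$$

Writing the products as double integrals and symmetrizing gives (4) with

$$\kappa=\frac{p(u)\,p(v)\,\big(R(v)-R(u)\big)\,(v-u)}{s_0s_1^2}.\qquad\square$$

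**Lemma 4.3** *For each $P\in W$ the equations (1) have exactly one solution, and $\epsilon^*(M,P)>0$.*

PROOF: Uniqueness is immediate from (3) and Lemma 4.2.

For $a\ge0$ and $b\in\mathbb R$ put $G(a,b)=\int\Psi(au+b)\,dP(u)$. The function $G=(G_1,G_2)^\top$ is continuous, and $F(\theta,P)=G(1/s,-t/s)$. Any sequence with $\|(a_n,b_n)\|\to\infty$ has a subsequence whose directions converge. Along it, $|a_nu+b_n|\to\infty$ for all $u$ with at most one exception. As $\chi\ge-1$, Fatou's lemma yields

$$\liminf_{\|(a,b)\|\to\infty}G_2(a,b)\ge1-2\Delta(P)>0. \tag{5}$$

For fixed $a$, the function $G_1(a,\cdot)$ increases strictly from $-1$ to $1$. It therefore has a unique zero $b(a)$, which is continuous in $a$, and $b(0)=0$. The continuous function $G_2(a,b(a))$ equals $-1$ at $a=0$ and is positive for large $a$ by (5). It vanishes at some $a>0$, which proves existence.

On the line $a=0$ we have $G(0,b)=\Psi(b)\neq0$. Together with (5), this shows that for small $\eta>0$ the set $\{\|G\|\le\eta\}$ is a compact subset of $\{a>0\}$. In other words, $\{\theta:\|F(\theta,P)\|\le\eta\}$ is a compact subset of $H$. It contains $M(Q)$ for all $Q$ near $P$, because (2) gives

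$$\|F(M(Q),P)\|=\|F(M(Q),P)-F(M(Q),Q)\|\le(\|\psi\|_v+\|\chi\|_v)\,d(P,Q).\qquad\square$$

### 4.3 Locally uniform linearity

For $Q\in W$ we write $A(Q)=A(M(Q),M(Q),Q)$ and

$$I(u,M,Q)=A(Q)^{-1}\,\Psi\Big(\frac{u-M_L(Q)}{M_S(Q)}\Big).$$

Here $A(Q)=-J(Q)$, with $J$ the Jacobian displayed in [4]. Formula (15) of [4] is to be read with this sign.

**Theorem 4.1** *Let $\psi$ and $\chi$ satisfy M1, M3, M5 and S, as they do under M1–M5. Then $M$ is well defined and locally uniformly linearizable on $W$ with $\tau(u)=u^2$. More precisely, let $P\in W$ and*

$$0<\delta<\min\{1/2-\Delta(P),\ \epsilon^*(M,P)\}.$$

*There is a constant $c=c(P,\delta)$ such that for all $Q_0,Q_1\in B(P,\delta)$, with $d=d(Q_0,Q_1)$,*

$$\|M(Q_1)-M(Q_0)\|\le c\,d, \tag{6}$$

$$\Big\|M(Q_1)-M(Q_0)-\int I(u,M,Q_0)\,dQ_1(u)\Big\|\le c\,d^2, \tag{7}$$

$$\sup_u\|I(u,M,Q_1)-I(u,M,Q_0)\|\le c\,d. \tag{8}$$

PROOF: By Lemma 4.3, $M$ is well defined and such radii $\delta$ exist. Write $B=B(P,\delta)$. By the definition of $\epsilon^*$, the set $M(B)$ lies in a compact set $K\subset H$.

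If $\nu$ is a median of $P$, both $(-\infty,\nu)$ and $[\nu,\infty)$ have mass at least $1/2-\Delta(P)>\delta$. They therefore contain compact intervals $U$ and $V$ respectively, each of mass greater than $\delta$. By (4), throughout $K\times K\times B$,

$$\det A\ge(P(U)-\delta)(P(V)-\delta)\min_{K\times K\times U\times V}\kappa>0.$$

Lemma 4.1 and Cramer's rule now show that $A^{-1}$ is bounded and Lipschitz on $K\times K\times B$.

Put $\theta_i=M(Q_i)$ and $z=F(\theta_0,Q_1)$. As $F(\theta_0,Q_0)=0$, we have $z=O(d)$ by (2). As $F(\theta_1,Q_1)=0$, the identity (3) becomes

$$\theta_1-\theta_0=A(\theta_0,\theta_1,Q_1)^{-1}z. \tag{9}$$

This proves (6). It follows that $A(\theta_0,\theta_1,Q_1)^{-1}=A(Q_0)^{-1}+O(d)$, and inserting this in (9) proves (7). Further,

$$I(u,M,Q)=A(Q)^{-1}F(M(Q),\delta_u).$$

By (6) and Lemma 4.1 both factors are bounded Lipschitz functions of $Q\in B$, with constants independent of $u$. This proves (8). Thus L2 and L1.2 hold.

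The function $\Psi$ has bounded variation, which gives L1.1, and L1.3 is (1). Finally, each component of $I(\cdot,M,P)$ is a non-trivial combination $c_1\psi+c_2\chi$, evaluated at the standardized observation. Its derivative $\psi'\cdot(c_1+c_2\rho)$ has at most one zero, so by Rolle's theorem the combination has at most two. Two points have $P$-mass less than $1$, and L1.4 follows. $\square$

## 5 The weighted mean

The weight function $w$ in [4] is subject to the following conditions.

**W1** $w$ is even and strictly decreasing on $[0,\infty)$.

**W2** $w(1)=1$ and $w(\infty)=0$.

**W3** $w$ is $C^2$.

**W4** $u^2(w+|w'|+|w''|)\to0$ as $u\to\infty$.

The value of $w(1)$ is immaterial, since the functional below is unchanged when $w$ is multiplied by a positive constant. We add one condition, which the Gaussian weight used in [4] satisfies.

**W5** The functions $w$, $uw$ and $u^2w$ satisfy S.

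For $Q\in W$ let $\theta=(t,s)^\top=M(Q)$ and $y=(u-t)/s$, and put

$$m_k=\int y^kw(y)\,dQ\quad(k=0,1,2),\qquad\mu=\frac{m_1}{m_0},\qquad\sigma^2=\frac{m_2}{m_0}-\mu^2.$$

The weighted mean and standard deviation of [4] are

$$M^w(Q)=(M_L^w(Q),M_S^w(Q))^\top=(t+s\mu,\ s\sigma)^\top.$$

**Theorem 5.1** *Assume the conditions of Theorem 4.1 and W1–W5. Then $M^w$ satisfies L1.1–L1.3 and L2, with $\tau(u)=u^2$, at every $P\in W$. It also satisfies L1.4 if the support of $P$ is unbounded in both directions.*

PROOF: For $f$ satisfying S put $N_f(Q)=F_f(M(Q),Q)$. With $\theta_i=M(Q_i)$, the identity (3) gives

$$N_f(Q_1)-N_f(Q_0)=\int f(y_0)\,d(Q_1-Q_0)-A_f(\theta_0,\theta_1,Q_1)(\theta_1-\theta_0). \tag{10}$$

By Lemma 4.1 and (6), $A_f(\theta_0,\theta_1,Q_1)=A_f(\theta_0,\theta_0,Q_0)+O(d)$. Consequently (6)–(8) for $M$ imply the same three estimates for $N_f$, with

$$I(u,N_f,Q)=f(y)-N_f(Q)-A_f(\theta,\theta,Q)\,I(u,M,Q).$$

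This function is uniformly bounded for $Q$ near $P$, has bounded variation, and has $Q$-mean zero.

By W5 this applies to $m_0$, $m_1$ and $m_2$. Now $M^w$ is a smooth function of $(t,s,m_0,m_1,m_2)$ on the open set where $s>0$, $m_0>0$ and $m_0m_2>m_1^2$. The value at $P$ lies in this set, because $w>0$ and $P$ is not a point mass. For $Q$ close to $P$ the values stay in a closed ball within it. Taylor's formula on that ball transfers (6)–(8), L1.1 and L1.3 to $M^w$, and the chain rule gives

$$I(u,M_L^w,Q)=\frac{s}{m_0}(y-\mu)w(y)-C\,I(u,M,Q), \tag{11}$$

$$I(u,M_S^w,Q)=\frac{s}{2\sigma m_0}\big((y-\mu)^2-\sigma^2\big)w(y)-\tilde C\,I(u,M,Q). \tag{12}$$

Here $C$ and $\tilde C$ are row vectors not depending on $u$, and

$$C=\frac1{m_0}\int(y-\mu)\,w'(y)\,(1,\;y)\,dQ. \tag{13}$$

Each of (11) and (12) has the form $q(y)w(y)+c_1\psi(y)+c_2\chi(y)$, with $q$ a non-zero polynomial of degree at most two. Suppose that it vanishes on a support which is unbounded in both directions. Letting $y\to\pm\infty$ and using W4 gives $c_1=c_2=0$. Then $q$ has infinitely many zeros, which is impossible. This proves the claim about L1.4. $\square$

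## 6 Examples

### 6.1 The tail condition on $\chi$

The function $\chi(u)=(u^2-1)/(u^2+1)$ is used in Section 7.1 of [4]. It does not satisfy M4, because $(1+u^2)|\chi'(u)|=4|u|/(1+u^2)$ is not integrable. It does satisfy S. Theorem 4.1 therefore covers it for every $\psi$ for which M1, M5 and S hold.

### 6.2 The tail condition on $w$

Theorem 5.2 of [4] asserts all of L1 and L2 for $M^w$ under M1–M5 and W1–W4 alone. This example and the next show that the assertion does not hold in that generality.

Put $\lambda=\log(e+u^2)$ and, up to normalization,

$$w(u)=e^{-\lambda}\,\frac{2+\sin\lambda}{\lambda}.$$

This is strictly decreasing in $\lambda$, since $\cos\lambda<2+\sin\lambda$. Moreover $w^{(j)}(u)=O(|u|^{-2-j}/\log|u|)$ for $j=0,1,2$. Hence W1–W4 hold, and $w$ and $uw$ have bounded variation. However,

$$u^2w(u)=\frac{2+\sin\lambda}{\lambda}-e\,w(u)$$

has infinite variation, because the harmonic series diverges.

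For $f=w$, $uw$ and $u^2w$, both $f$ and $(1+|u|)f'$ are bounded, so (10) remains valid. Apply it with $Q_0=P$ and $Q_1=(1-\epsilon)P+\epsilon\delta_x$, divide by $\epsilon$, and let $\epsilon\downarrow0$. By Theorem 4.1, dominated convergence and the chain rule, the derivative of $M_S^w(Q_1)$ at $\epsilon=0$ is the right-hand side of (12) with $u=x$ and $Q=P$.

Since $d(P,Q_1)\le\epsilon$, any influence function satisfying L1.3 and L2 must equal this derivative. The derivative is a non-zero multiple of $y^2w(y)$ plus a function of bounded variation. Thus L1.1 fails, and $M^w$ is not locally uniformly linearizable, at every $P\in W$.

### 6.3 A degenerate influence function

Even under W1–W5 the condition L1.4 can fail. Let $P$ be uniform on $\{-2,0,1\}$, and let $x_1<x_2<x_3$ be its atoms standardized by $M(P)=(t,s)^\top$. If $x_2\le0$, then $\sum\psi(x_i)\le\psi(-2/s)+\psi(1/s)<0$, contrary to (1). So $x_2>0$, and $\psi(-x_1)=\psi(x_2)+\psi(x_3)$ shows that

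$$0<x_2<x_3<-x_1.$$

Fix values $w(x_2)>w(x_3)>w(x_1)>0$, with $w(x_1)$ so small that $x_2<\mu<x_3$.

By the argument for L1.4 in Theorem 4.1, the two components of $I(\cdot,M,P)$ are linearly independent on the three atoms. They therefore span the functions of mean zero on these atoms, and $(y-\mu)w(y)$ is such a function. Hence there is a vector $C_0$, determined by the chosen values of $w$, such that (11) vanishes on the atoms if $C=C_0$.

The slopes of $w$ at the $x_i$ are still free, subject to $w'(x_1)>0$, $w'(x_2)<0$ and $w'(x_3)<0$. By (13) we can therefore obtain

$$C=-\gamma_1(1,x_1)+\gamma_2(1,x_2)-\gamma_3(1,x_3)$$

for arbitrary $\gamma_1,\gamma_2,\gamma_3>0$. As $(1,x_2)$ is a combination of $(1,x_1)$ and $(1,x_3)$ with positive coefficients, these vectors fill the plane. Choose slopes for which $C=C_0$, and interpolate by a smooth even function which is strictly decreasing on $[0,\infty)$ and has Gaussian tails. After normalization it satisfies W1–W5, but

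$$\int I(u,M_L^w,P)^2\,dP(u)=0.$$
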